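# Large deviation bounds for Markov chains driven by few random bits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a reversible Markov chain whose steps use $m$ random bits each and whose stationary probabilities are at least $2^{-m}$. We study the time it spends in a set of states when only $\log d$ fresh random bits are available per step. We construct an explicit generator, independent of the chain, and bound the upper tail of this time under the generator. The bound is within $\epsilon$ of its limiting exponent after $\mathrm{poly}(m/\epsilon)$ steps. In the worst case, no generator that is independent of the chain and reads its bits at the same rate has a better exponent. In particular, the Chernoff exponent for exceeding the expectation by a factor $\beta$ can be attained if and only if $d\ge\beta$. We give an application to error reduction by majority vote.

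## 1 Introduction

Let $(X_i)$ be an irreducible reversible Markov chain on a finite set $V$, with transition matrix $P$, stationary distribution $\pi$ and second largest eigenvalue $\lambda_1\ge0$. Fix a nonempty proper subset $A$ of $V$, put $p=\pi(A)$, and let $S_l=\chi_A(X_1)+\cdots+\chi_A(X_l)$. Improving on Gillman [11], Kahale [15] proved that, for $1<\beta<1/p$,

$$\Pr[S_l\ge\beta pl]=O(\alpha^l),\qquad \alpha=\inf_{\theta\ge0}\mu(\theta)e^{-\theta\beta p}. \tag{1}$$

Here $\mu(\theta)$ is the largest eigenvalue of a $2\times2$ matrix determined by $\theta$, $p$ and $\lambda_1$. He also showed that no better $\alpha$ follows from $\beta$, $p$ and $\lambda_1$ alone. Later work extended the bound to bounded functions, time-dependent functions and non-reversible chains [10, 16, 20].

A principal use of such bounds is to save random bits [1, 5, 13]. A walk on a $d$-regular expander produces each new sample from $\log d$ bits, and Eq. 1 approaches the Chernoff bound as $\lambda_1\to0$. In this use the resource is $d$, and optimality in terms of $\lambda_1$ does not tell us what can be achieved for a given $d$. Large $d$-regular graphs have $\lambda_1\ge2\sqrt{d-1}/d-o(1)$ [17], so Eq. 1 falls short of the Chernoff exponent for every fixed $d$.

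We determine the best exponent that can be guaranteed with $\log d$ fresh bits per step. We do so for the task of driving any reversible chain, of which independent sampling is a special case. Suppose that a step of the chain is computed from an $m$-bit string, and that all stationary probabilities are at least $2^{-m}$. For $1<d\le2^m$ and $0<\epsilon<1$, we construct a generator that supplies these strings while reading $\log d$ bits per step. It depends only on $m$, $d$ and $\epsilon$, and it uses $\mathrm{poly}(m/\epsilon)$ memory and time per step. Under this generator, from every initial state,

$$\Pr[S_l\ge\beta pl]\le2^{\mathrm{poly}(m/\epsilon)+\epsilon l}\,\alpha_d^{\,l},\qquad \alpha_d=\inf_{\theta\ge0}\max\big(\mu(\theta),e^\theta/d\big)e^{-\theta\beta p}. \tag{2}$$

One may also replace $\mu(\theta)$ by the exact growth rate of $\mathrm E[e^{\theta S_l}]$ for the chain at hand.

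We have $\alpha_d=\alpha$ up to an explicit threshold in $\beta$. For independent samples the threshold is $\beta=d$. If $\lambda_1\ge1/2$, one bit per step preserves the exponent of Eq. 1 for all $\beta$. We also prove a matching lower bound, for a dense set of values of $(p,\lambda_1)$ and for plain sampling at every $p$. It applies to all generators, efficient or not, that are independent of the chain and receive their bits at the given rate. It does not apply to procedures that may read all $l\log d$ bits in advance.

The closest earlier work is of two kinds. Samplers built from extractors [4, 22, 26, 27] are optimal or nearly optimal in their order of growth, but lose constant or larger factors in the number of samples, and hence in the exponent per sample. (See [2] for recent lower bounds in the case of one-sided error.) The generator of Nisan and Zuckerman [18] can drive an arbitrary chain, but it controls additive errors. If one call to an extractor feeds $B$ steps, and events of probability $\rho^B$ matter, its error must be about $\rho^B$. Its seed then needs about $2B\log(1/\rho)$ bits [19], which is twice what we spend.

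Our generator chooses a new random-looking code for each block of steps, and the fresh bits select a codeword. The codes are computed from the bits that have already served to select codewords, so they cost no randomness. The main point is that a noticeable fraction of the codes can be bad only if almost all the entropy of those bits is lost. This event is so unlikely that it pays for every step in which those bits were used.

Section 2 fixes the model and lists the results we quote. Section 3 constructs and analyzes the generator. Section 4 derives the tail bounds and the application. Section 5 proves the lower bounds.

## 2 Preliminaries

We write $\log$ for the logarithm in base 2, and $\mathrm{dens}(T)$ for the density of a subset $T$ of a finite set. A map is *explicit* if it can be computed deterministically in time polynomial in the lengths of its input and output. Arithmetic in $\mathbb F_{2^n}$ is explicit [25].

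Let $\Omega=\{0,1\}^m$. A map $F:V\times\Omega\to V$, a state $X_0$ and a sequence $\omega_1,\omega_2,\ldots$ in $\Omega$ define a trajectory $X_i=F(X_{i-1},\omega_i)$. We call $F$ an *$m$-bit implementation* of $P$ if $\Pr[F(u,\omega)=v]=P(u,v)$ for uniform $\omega$.

Let $d=2^R>1$ be a real number. A *generator of degree $d$* is a deterministic rule that turns a stream of independent unbiased bits into a sequence $\omega_1,\omega_2,\ldots$, in such a way that $\omega_1,\ldots,\omega_i$ depend only on the first $\lfloor Ri\rfloor$ bits.

Given a weight function $g:V\times\Omega\to[0,1]$, put

$$W_l=\prod_{i=1}^l g(X_{i-1},\omega_i).$$

Let $Z_l(v)$ be the expectation of $W_l$ when $X_0=v$ and the $\omega_i$ are independent and uniform.

We keep the notation of [15]. Thus $D_\theta$ is the diagonal matrix with entries $e^{\theta\chi_A(v)}$, and $\lambda_0(\cdot)$ denotes the largest eigenvalue. Set

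$$a=\lambda_1+(1-\lambda_1)p,\qquad b=1-(1-\lambda_1)p,\qquad Q_{a,b}=\begin{pmatrix}a&1-a\\1-b&b\end{pmatrix}.$$

Let $\mu(\theta)$ be the largest eigenvalue of $\mathrm{diag}(e^\theta,1)\,Q_{a,b}$, that is, the largest root of

$$\mu^2-(ae^\theta+b)\mu+\lambda_1e^\theta=0. \tag{3}$$

By [15, Lemmas 3.3 and 3.4], $\lambda_0(D_\theta P)\le\mu(\theta)$ for $\theta\ge0$.

We quote three constructions, stated in terms of sets. The first is the extractor of Guruswami, Umans and Vadhan, taken with min-entropy $2w$ and error $2^{-t}$.

**Theorem 2.1** ([12]) *There is an integer $c_0\ge1$ such that, for all integers $w\ge1$ and $t\ge\log(4w)$, there is an explicit map $\mathrm{Ext}:\{0,1\}^{4w}\times\{0,1\}^{c_0t}\to\{0,1\}^w$ with the following property. For every $T\subseteq\{0,1\}^w$, at most $2^{2w}$ strings $y$ satisfy $\Pr_z[\mathrm{Ext}(y,z)\in T]>\mathrm{dens}(T)+2^{-t}$.*

The second comes from the somewhere condensers of Barak et al. and Zuckerman, which rest on the sum-product phenomenon.

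**Theorem 2.2** ([3, 27]) *For every $\sigma>0$ there is a constant $c(\sigma)$ such that the following holds for all $0<\eta\le1/2$ and all integers $n_1\ge\eta^{-c(\sigma)}$. There are integers $k\le\eta^{-c(\sigma)}$ and $n\in[n_1,\eta^{-c(\sigma)}n_1]$, and an explicit map $\{0,1\}^n\to(\{0,1\}^{n_1})^k$, such that for every $T$ of density at most $2^{-\sigma n_1}$, at most $2^{\eta n}$ inputs have all $k$ images in $T$.*

This form can be read off from the disperser in [27]. At entropy rate $\eta$, that disperser has output length $\eta^{O(1)}n$, and it covers a fraction $\tau$ of its range with degree $\eta^{-O(1)}n/\log(1/\tau)$. Take $\tau=2^{1-\sigma n_1}$ and truncate the outputs to $n_1$ bits.

The third is the sampler of Reingold, Vadhan and Wigderson. It is needed only in Section 4.1.

**Theorem 2.3** ([22]; see also [26, Theorem 11]) *Fix $\eta>0$. For all $r$ and all $\Delta\ge\Delta_0(\eta)$, there is an explicit map from $\{0,1\}^{r+\Delta}$ to lists of $\Delta^{O(1)}$ points of $\{0,1\}^r$ with the following property. For every $g:\{0,1\}^r\to[0,1]$, at most $2^{r+\eta\Delta}$ inputs give a list on which the average of $g$ exceeds its mean by more than $\eta$.*

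Finally, we use the following facts from [7] about multiplicities of zeros of polynomials on $\mathbb F_q^h$.

- Vanishing with multiplicity $\nu$ at a point imposes $\binom{\nu+h-1}{h}$ linear conditions.
- A Hasse derivative of order $j$ lowers multiplicities by at most $j$ and does not raise the degree.
- Composition with a polynomial curve does not lower multiplicities.
- The multiplicities of a nonzero polynomial of degree at most $\Delta$ sum to at most $\Delta q^{h-1}$ over $\mathbb F_q^h$.

## 3 Proof of main result

Our main result bounds the expectation of any product of weights along the trajectory. It does not require reversibility.

**Theorem 3.1** *There is an absolute constant $C$ such that the following holds. Let $m\ge1$, $0<\epsilon<1$, $1<d\le2^m$ and $K=(2m/\epsilon)^C$. There is a generator of degree $d$, using memory and time per step at most $K$, with this property. Suppose that $|V|\le2^m$ and that $F$, $g$ and $\rho\ge0$ satisfy*

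$$Z_n(v)\le4^m\rho^n\qquad\text{for all }n\ge1\text{ and }v\in V. \tag{4}$$

*Then, under the generator, for every $l\ge1$ and every initial state,*

$$\mathrm E[W_l]\le2^{K+\epsilon l}\max(\rho,1/d)^l.$$

The proof uses three lemmas. Lemma 3.2 shows that bad codes are very rare. Lemma 3.3 is a Kakeya-type estimate. It is used in Lemma 3.4, which turns almost every bit string into a short list that mostly avoids a given rare set.

Let $B$, $s\le mB$ and $t\ge m$ be positive integers. Identify $\Omega^B$ with $\mathbb F_{2^{mB}}$, and $\{0,1\}^s$ with a fixed subset of this field. A *code* is a polynomial $f$ of degree less than $2t$ over the field. It is described by $2tmB$ bits, and it maps each $u\in\{0,1\}^s$ to $f(u)\in\Omega^B$.

Let $G_v:\Omega^B\to[0,1]$ be the value of $W_B$ when $X_0=v$, so that $G_v$ has mean $Z_B(v)$. The code $f$ is *good* if

$$2^{-s}\sum_{u\in\{0,1\}^s}G_v(f(u))\le2Z_B(v)+2t\,2^{-s}\qquad\text{for all }v\in V, \tag{5}$$

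and *bad* otherwise.

**Lemma 3.2** *If $|V|\le2^m$, the bad codes have density at most $2^{-t}$.*

**Proof** We use the moment method of [24]. Fix $v$. If $Z_B(v)=0$, then $G_v=0$ and Eq. 5 holds for $v$, so assume $Z_B(v)>0$. For a uniformly random code $f$, let $\xi_u=G_v(f(u))$ and $Y=\sum_u\xi_u$. Let $Y'$ be the sum of $\xi_{u_1}\cdots\xi_{u_{2t}}$ over all ordered tuples of $2t$ distinct indices. The values $f(u)$ are uniform and $2t$-wise independent, so $\mathrm E[Y']\le(2^sZ_B(v))^{2t}$.

If Eq. 5 fails for $v$, then $Y-2t>2\cdot2^sZ_B(v)$. Since $0\le\xi_u\le1$, summing over one index at a time then gives $Y'\ge(Y-2t)^{2t}$. By Markov's inequality, the failure has probability at most $2^{-2t}$. A union bound over $v$ gives $2^{m-2t}\le2^{-t}$. $\Box$

The next lemma is a form of the analysis of the curve merger [8] given in [7]. We combine it with the random translation argument used for Kakeya problems in [9]. A *curve of degree at most $k$* is a map $\Gamma:\mathbb F_q\to\mathbb F_q^h$ whose coordinates are polynomials of degree at most $k$.

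**Lemma 3.3** *Let $k\ge1$, $0<\eta\le1/2$ and $T\subseteq\mathbb F_q^h$. Let $T^*$ be the union of the images of all curves $\Gamma$ of degree at most $k$ such that $\Gamma(z)\in T$ for more than $\eta q$ values of $z$. Then*

$$\mathrm{dens}(T^*)\le(4k/\eta)^h\,\mathrm{dens}(T).$$

**Proof** We first show that every set $U$ with $|U|<(\eta q/2k)^h$ has $\mathrm{dens}(U^*)\le1/2$. Let $\Delta=\lfloor\eta q\nu/k\rfloor$. As $\nu\to\infty$,

$$\binom{\Delta+h}{h}\Big/\binom{2\nu+h-1}{h}\longrightarrow(\eta q/2k)^h.$$

So, for large $\nu$, some nonzero polynomial $\Psi$ of degree at most $\Delta$ vanishes with multiplicity at least $2\nu$ on $U$.

Take a Hasse derivative of $\Psi$ of order less than $\nu$, and compose it with one of the curves that define $U^*$. The result is a univariate polynomial of degree at most $k\Delta\le\eta q\nu$. It has more than $\eta q$ roots of multiplicity at least $\nu$, so it is zero. Hence $\Psi$ has multiplicity at least $\nu$ at every point of $U^*$. It follows that $\nu|U^*|\le\Delta q^{h-1}$, and so $\mathrm{dens}(U^*)\le\eta/k\le1/2$.

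Now let $\delta=\mathrm{dens}(T^*)$, which we may assume positive. The union of $\lceil1/\delta\rceil$ independent random translates of $T^*$ has expected density at least $1-1/e$. Fix translations for which its density exceeds $1/2$, and let $U$ be the union of the same translates of $T$. A translate of a curve is a curve, so $\mathrm{dens}(U^*)>1/2$. Therefore

$$(2/\delta)|T|\ge|U|\ge(\eta q/2k)^h.$$

This gives $\delta\le2(2k/\eta)^h\mathrm{dens}(T)$, which implies the lemma. $\Box$

The length of the list in the next lemma depends on $w$ and $t$ only through $w/t$. It can therefore be far smaller than the length of the input, and this is what we shall need. Following a somewhere condenser by a merger goes back to [21, 27]. Following an extractor by limited independence is the composition used in [26].

**Lemma 3.4** *There is an absolute constant $c$ such that the following holds for $0<\eta\le1/2$ and all integers $t$, $w$ with $\eta^{-c}\le t\le w\le t^2$. There is an explicit map*

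$$\mathrm{Rec}:\{0,1\}^n\to(\{0,1\}^w)^N,\qquad w\le n\le\eta^{-c}w,\qquad N\le\eta^{-c}w/t,$$

*such that, for every $T\subseteq\{0,1\}^w$ of density at most $2^{-t}$, at most $2^{\eta n}$ inputs have more than $2\eta N$ images in $T$.*

**Proof** We take $c$ large, so that in particular $t\ge32$.

*Step 1.* Let $k_1=\lceil w/t\rceil$ and $N_1=\lceil k_1/\eta\rceil$. Then $N_1\le t^2$, so $2N_1\le2^{t/2}$. Also $t\ge\log(4w)$, so Theorem 2.1 applies. Fix distinct points $z_1,\ldots,z_{N_1}$ of $\mathbb F_{2^{c_0t}}$.

Consider pairs $(y,\phi)$, where $y\in\{0,1\}^{4w}$ and $\phi$ is a polynomial of degree less than $k_1$ over this field. A pair is described by at most $c_1w$ bits, where $c_1=4+2c_0$. The *list* of the pair is

$$\mathrm{Ext}(y,\phi(z_1)),\ \ldots,\ \mathrm{Ext}(y,\phi(z_{N_1})).$$

Let $T_1$ be the set of pairs whose list has more than $\eta N_1$ entries in $T$. Note that $\eta N_1\ge k_1$.

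All but a fraction $2^{-2w}$ of the strings $y$ satisfy $\Pr_z[\mathrm{Ext}(y,z)\in T]\le2^{1-t}$. For such a $y$ and a random $\phi$, the entries of the list are $k_1$-wise independent. The probability that at least $k_1$ of them lie in $T$ is at most

$$(N_12^{1-t})^{k_1}\le2^{-tk_1/2}\le2^{-w/2}.$$

Hence $\mathrm{dens}(T_1)\le2^{-2w}+2^{-w/2}\le2^{-w/3}$.

*Step 2.* Let $\sigma=1/(12c_1)$ and $k=\lfloor\eta^{-c(\sigma)}\rfloor$. Let $q$ be the least power of two that is at least $(4k/\eta)^{1/\sigma}$. Then $q=\eta^{-O(1)}$, so $q\le w$ if $c$ is large. Put $h=\lceil c_1w/\log q\rceil$ and $n_1=h\log q$, so that $c_1w\le n_1\le2c_1w$.

By appending bits that are ignored, we regard $T_1$ as a subset of $\{0,1\}^{n_1}=\mathbb F_q^h$ of the same density. Since $2\sigma n_1\le w/3$, Lemma 3.3 gives

$$\mathrm{dens}(T_1^*)\le q^{\sigma h}2^{-w/3}=2^{\sigma n_1-w/3}\le2^{-\sigma n_1}.$$

*Step 3.* Take the map of Theorem 2.2 for these values of $\sigma$, $\eta$ and $n_1$. Repeat an image if necessary, so that there are exactly $k$ images. Given an input $x\in\{0,1\}^n$, interpolate the curve $\Gamma_x$ of degree less than $k$ that passes through the $k$ images of $x$ at $k$ fixed points of $\mathbb F_q$. Define $\mathrm{Rec}(x)$ as the concatenation of the lists of the $q$ points $\Gamma_x(z)$, $z\in\mathbb F_q$. Then $N=qN_1$, and the stated bounds on $n$ and $N$ hold if $c$ is large.

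For all but $2^{\eta n}$ inputs $x$, some image of $x$ lies outside $T_1^*$. For such an $x$, at most $\eta q$ of the points $\Gamma_x(z)$ lie in $T_1$, by the definition of $T_1^*$. These points contribute at most $\eta N$ entries in $T$. The remaining points also contribute at most $\eta N$. $\Box$

**Proof of Theorem 3.1** Write $R=\log d$. If $R\le\epsilon$, the claimed bound is at least 1, and a constant generator will do. So assume $R>\epsilon$. With $c$ as in Lemma 3.4 and $C_0$ a large absolute constant, set

$$\eta=\frac{\epsilon}{10m},\qquad B=\Big\lceil\frac{C_0m}{\epsilon^2}\Big\rceil,\qquad s=\lfloor RB\rfloor,\qquad t=\lceil2mB\eta^{-c-1}\rceil,\qquad w=2tmB.$$

Then $1\le s\le mB$, $t\ge m$ and $\eta^{-c}\le t\le w\le t^2$. Let $\mathrm{Rec}$, $n$ and $N$ be given by Lemma 3.4. The images of $\mathrm{Rec}$ are descriptions of codes. We have $N\le2mB\eta^{-c}\le\eta t$, and hence $n\ge w\ge2ts\ge2Ns/\eta$. Therefore

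$$J=\lfloor n/(Ns)\rfloor\ge1/\eta.$$

Put $\kappa=2\cdot4^m+4t$. Then $\log(2\kappa)\le2m+3+\log t=O(m+\log B)$, with an absolute implied constant. Since $\log B\le(3+\log(2C_0))\,m/\epsilon$ and $\epsilon B\ge C_0m/\epsilon$, we can choose $C_0$ so that

$$\log(2\kappa)\le\epsilon B/2. \tag{6}$$

*The generator.* The first $B$ outputs are constant. The later steps are grouped into *blocks* of $B$ steps, *epochs* of $N$ blocks, and *rounds* of $J$ epochs. A round has $L=JNB$ steps.

At the start of an epoch, take the bits read so far in the current round, and pad them with zeros to obtain $x\in\{0,1\}^n$. Compute the codes $(f_1,\ldots,f_N)=\mathrm{Rec}(x)$. In the $j$th block of the epoch, read $s$ fresh bits $u$ and output the $B$ strings that form $f_j(u)$.

Because of the initial delay of $B$ steps, this generator has degree $d$. All its parameters, its memory and its time per step are polynomial in $m/\epsilon$.

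*One epoch.* Let $M=\max(\rho,1/d)$. Consider a block, and condition on all the bits read before it. This fixes the code of the block and the state at its start, while $u$ is still uniform. If the code is good, then Eqs. 4 and 5 and the inequality $2^{-s}\le2d^{-B}$ bound the expected weight of the block by $\kappa M^B$. If the code is bad, the weight is at most $1\le d^B\kappa M^B$.

Call an epoch *good* if at most $2\eta N$ of its codes are bad, and *bad* otherwise. Which case holds is determined at the start of the epoch. Given the past, the expected weight of a good epoch is at most

$$\Phi=(\kappa M^B)^N d^{2\eta NB}.$$

*One round.* Condition on everything before the round. By Lemmas 3.2 and 3.4, at most $2^{\eta n}$ strings $x$ give a bad epoch. In the $i$th epoch, $x$ is uniform on a set of $2^{(i-1)Ns}$ strings. Since $2^{-Ns}\le\Phi$,

$$\Pr[\text{epoch }i\text{ is bad}]\le2^{\eta n-(i-1)Ns}\le2^{\eta n+Ns}\,\Phi^i. \tag{7}$$

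Let $U_i\in[0,1]$ be the weight of epoch $i$. Let $U_i'=U_i$ if that epoch is good, and $U_i'=0$ otherwise. Splitting according to the last bad epoch gives

$$U_1\cdots U_J\le U_1'\cdots U_J'+\sum_{i=1}^J\mathbf 1[\text{epoch }i\text{ is bad}]\;U_{i+1}'\cdots U_J'.$$

(Arguments that locate the entropy of a string by examining its prefixes are familiar from disperser constructions such as [23].) Each $U_j'$ has conditional expectation at most $\Phi$, given the bits read before epoch $j$. We take expectations starting from the last epoch and apply Eq. 7, to obtain

$$\mathrm E[U_1\cdots U_J]\le(J+1)\,2^{\eta n+Ns}\,\Phi^J. \tag{8}$$

Now $n\le2JNs\le2RL$, $\;Ns\le RL/J\le\eta RL$, and $J+1\le2^{L/B}$. So the right-hand side of Eq. 8 is at most

$$(2\kappa)^{L/B}\,2^{5\eta RL}\,M^L\le(2^\epsilon M)^L,$$

by Eq. 6 and because $5\eta R\le\epsilon/2$.

*All rounds.* The last bound holds whatever the state at the start of the round, so it multiplies over complete rounds. At most $B+L$ of the first $l$ steps lie outside complete rounds. Each of these has weight at most $1\le d\,2^\epsilon M$. Hence

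$$\mathrm E[W_l]\le d^{B+L}(2^\epsilon M)^l.$$

Finally, $R(B+L)\le K$ if $C$ is large enough. $\Box$

If $l>(2m)^{C+1}$ is known in advance, we can take $\epsilon=2m\,l^{-1/(C+1)}$. The error term $K+\epsilon l$ is then at most $3m\,l^{1-1/(C+1)}$.

## 4 Other bounds

We now pass from weights to tails. For $0<x<1$, define

$$\alpha_d(P,A,x)=\inf_{\theta\ge0}\max\big(\lambda_0(D_\theta P),\,e^\theta/d\big)\,e^{-\theta x}.$$

**Theorem 4.1** *Let $P$ be irreducible and reversible, with $\pi(v)\ge2^{-m}$ for all $v$. Drive any $m$-bit implementation of $P$ by the generator of Theorem 3.1. Then, for all $A$, $x$, $l$ and every initial state,*

$$\Pr[S_l\ge xl]\le2^{K+\epsilon l}\,\alpha_d(P,A,x)^l.$$

*In particular, Eq. 2 holds when $\lambda_1\ge0$.*

**Proof** Fix $\theta\ge0$. Let $g(u,\omega)$ be 1 if $F(u,\omega)\in A$ and $e^{-\theta}$ otherwise, so that $W_l=e^{\theta(S_l-l)}$. Put $D=e^{-\theta}D_\theta$ and $\rho=\max(\lambda_0(DP),1/d)$. As a function on $V$,

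$$Z_n=(PD)^n\mathbf 1=P\sqrt D\,\big(\sqrt DP\sqrt D\big)^{n-1}\sqrt D\,\mathbf 1.$$

The operators $P$ and $\sqrt D$ are contractions of $L^2(\pi)$. The operator $\sqrt DP\sqrt D$ is self-adjoint and has non-negative entries, so its norm is $\lambda_0(DP)$. Thus $\|Z_n\|_\pi\le\rho^{n-1}$. Since $\pi(v)\ge2^{-m}$ and $\rho\ge2^{-m}$,

$$Z_n(v)\le2^{m/2}\rho^{n-1}\le4^m\rho^n.$$

Also $|V|\le2^m$, so Theorem 3.1 applies. By Markov's inequality,

$$\Pr[S_l\ge xl]\le e^{\theta(1-x)l}\,\mathrm E[W_l]\le2^{K+\epsilon l}\big(e^\theta\rho\,e^{-\theta x}\big)^l.$$

We conclude by taking the infimum over $\theta$. Eq. 2 follows from $\lambda_0(D_\theta P)\le\mu(\theta)$. $\Box$

Next we compare the constants $\alpha$ and $\alpha_d$ of Eqs. 1 and 2.

**Theorem 4.2** *Let $0\le\lambda_1<1$ and $1<\beta<1/p$. If $ad\ge1$, then $\alpha_d=\alpha$. If $ad<1$, define $\beta_d$ by*

$$\frac1{p\beta_d}=1+\frac{(1-ad)(b-\lambda_1d)}{d(1-a)(1-b)}.$$

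*Then $\alpha_d=\alpha$ for $\beta\le\beta_d$, while for $\beta>\beta_d$,*

$$\alpha_d=\frac1d\left(\frac{d(b-\lambda_1d)}{1-ad}\right)^{1-\beta p}>\alpha.$$

*In particular, when $\lambda_1=0$ we have $\alpha_d=\alpha$ if and only if $\beta\le d$.*

**Proof** The number $e^{-\theta}\mu(\theta)$ is the largest eigenvalue of $\mathrm{diag}(1,e^{-\theta})\,Q_{a,b}$. It decreases strictly from 1 to $a$ as $\theta$ goes from 0 to $\infty$. This settles the case $ad\ge1$.

If $ad<1$, there is a unique $\theta_d$ with $e^{\theta_d}=d\mu(\theta_d)$. Eq. 3 gives $\mu(\theta_d)=(b-\lambda_1d)/(1-ad)$. It also gives $e^\theta=\mu(\mu-b)/(a\mu-\lambda_1)$, and so

$$\frac1{(\ln\mu)'(\theta)}=1+\frac\mu{\mu-b}-\frac{a\mu}{a\mu-\lambda_1}.$$

At $\theta_d$ we have $\mu-b=d(a\mu-\lambda_1)$ and $a\mu-\lambda_1=(1-a)(1-b)/(1-ad)$. Substituting, we find $(\ln\mu)'(\theta_d)=p\beta_d$.

The function $\ln\mu$ is convex and analytic, and its derivative goes from $p$ to 1. It is therefore strictly convex, and $\mu(\theta)e^{-\theta\beta p}$ is minimized only at the point where $(\ln\mu)'=\beta p$.

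If $\beta\le\beta_d$, this point lies in $[0,\theta_d]$, where $\mu(\theta)\ge e^\theta/d$. Hence $\alpha_d=\alpha$. If $\beta>\beta_d$, the function minimized in Eq. 2 decreases on $[0,\theta_d]$ and increases afterwards. Its value at $\theta_d$ is the one stated, and it exceeds $\alpha$.

For $\lambda_1=0$ we have $a=p$ and $b=1-p$. Then $\beta_d=d$ if $pd<1$, and $\beta<1/p\le d$ otherwise. $\Box$

Thus $\log(1/a)$ bits per step preserve the exponent of Eq. 1 for every $\beta$. This is at most one bit when $\lambda_1\ge1/2$, and it is $O(1-\lambda_1)$ bits as $\lambda_1\to1$.

### 4.1 An application to error reduction

Suppose that a randomized algorithm uses $r$ random bits and is to be repeated $l$ times. Here $r$ may be much larger than $l$, and Theorem 3.1 cannot be used directly. One more layer removes the dependence on $r$.

A *sampler of degree $d$* produces points $Y_1,\ldots,Y_l\in\{0,1\}^r$ such that $Y_1,\ldots,Y_i$ depend only on the first $r+\lfloor i\log d\rfloor$ random bits. This is the budget of a walk on a $d$-regular graph with a uniform starting vertex.

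**Theorem 4.3** *Fix $d>1$ and $\epsilon>0$. For all $r$ and all $l\ge l_0(d,\epsilon)$, there is an explicit sampler of degree $d$ such that, for every $g:\{0,1\}^r\to[0,1]$ with mean $\bar g$,*

$$\mathrm E\Big[\prod_{i=1}^lg(Y_i)\Big]\le2^{\epsilon l}\max(\bar g,1/d)^l.$$

**Proof** Let $\eta>0$ be a small constant. Put $R=\log d$, $M=\max(\bar g,1/d)$, $J=\lceil1/\eta\rceil$, $l'=\lfloor l/J\rfloor$ and $s=\lfloor Rl'\rfloor$. Apply Theorem 2.3 with $\Delta=\lfloor Rl\rfloor$, and let $N$ be the length of its lists. Choose $m=O(\log l)$ with $2^m\ge\max(d,N/\eta)$. A string $\omega\in\{0,1\}^m$ selects entry $\omega\bmod N$ of a list. For uniform $\omega$, each entry is selected with probability at most $(1+\eta)/N$.

The sampler reads $r$ bits and then runs $J$ epochs of $l'$ steps. At the start of an epoch, it pads all the bits read so far to length $r+\Delta$ and computes the corresponding list. It then runs the generator of Theorem 3.1, with accuracy $\eta$, on $s$ fresh bits, and outputs the $l'$ entries selected. The last $l-Jl'<J$ outputs are constant.

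Call an epoch good if the average of $g$ on its list is at most $\bar g+\eta$. Note that $\bar g+\eta\le(1+d\eta)M$. By Theorem 3.1, applied to a system with one state, the conditional expected weight of a good epoch is at most

$$\Phi=2^K\big(2^\eta(1+\eta)(1+d\eta)M\big)^{l'},\qquad K=(\log l)^{O(1)}.$$

Epoch $i$ is bad with probability at most $2^{\eta\Delta-(i-1)s}$, and $2^{-s}\le\Phi$. The argument that gave Eq. 8 bounds the expected product by

$$(J+1)\,2^{\eta\Delta+s}\,\Phi^J\le2^{O(\eta l)+o(l)}M^l.$$

The constant in $O(\eta l)$ depends only on $d$, and the term $o(l)$ does not depend on $r$ or $g$. It remains to take $\eta$ small. $\Box$

Let $A$ have density $p$, and take $g=1$ on $A$ and $g=e^{-\theta}$ elsewhere. As in Theorem 4.1, the probability that at least $\beta pl$ samples lie in $A$ is at most $2^{\epsilon l}\alpha_d^{\,l}$, where $\alpha_d$ is computed with $\lambda_1=0$.

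In particular, suppose that the algorithm errs with probability at most $p<1/2$. Take $d=1/(2p)$ and $e^{-\theta}=p/(1-p)$, so that $\bar g\le2p$. The majority of the $l$ runs is then wrong with probability at most

$$2^{\epsilon l}\big(2\sqrt{p(1-p)}\big)^l.$$

Up to $\epsilon$, this is the exponent of $l$ independent runs, and it is obtained from at most $r+l\log(1/2p)$ bits. For $p=1/3$, each run costs less than $0.59$ bits beyond the initial $r$. Theorem 5.3 below shows that no sampler of smaller degree can achieve this for every $\epsilon$.

## 5 Tightness of bounds

The term $e^\theta/d$ has a simple meaning. With probability at least $d^{-j}$, the first $j$ outputs of a generator are those produced by the all-zero input. The implementation may be one that stays in $A$ on these outputs. We show that this event, followed by an ordinary large deviation, accounts for all of $\alpha_d$.

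Let $P$ be irreducible and reversible. Assume that $A$ contains a state $v_0$ with $P(v_0,v_0)>0$, and fix $\pi(A)<x<1$. The function $\Lambda(\theta)=\ln\lambda_0(D_\theta P)$ is smooth and convex, and $\Lambda'(0)=\pi(A)$. Moreover $\Lambda'(\theta)\to1$ as $\theta\to\infty$, because $\theta+\ln P(v_0,v_0)\le\Lambda(\theta)\le\theta$.

For $y=\Lambda'(\theta)$, put $I(y)=\theta y-\Lambda(\theta)$. By the large deviation principle for finite Markov chains [6, Section 3.1], the chain driven by independent bits satisfies

$$\Pr[S_n\ge y'n\mid X_0=v_0]\ge e^{-nI(y)-o(n)}\qquad\text{for every fixed }y'<y. \tag{9}$$

**Lemma 5.1** *There exist $\theta\ge0$ and $0\le\gamma<1$ such that, with $y=\Lambda'(\theta)$,*

$$\gamma+(1-\gamma)y=x\qquad\text{and}\qquad d^{-\gamma}e^{-(1-\gamma)I(y)}\ge\alpha_d(P,A,x).$$

**Proof** Choose $\theta_x>0$ with $\Lambda'(\theta_x)=x$. If $\Lambda(\theta_x)\ge\theta_x-\ln d$, take $\theta=\theta_x$ and $\gamma=0$. Otherwise, by continuity, some $\theta\in(0,\theta_x)$ satisfies $\Lambda(\theta)=\theta-\ln d$. Then $y\le x$, and we take $\gamma=(x-y)/(1-y)$.

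In both cases $\Lambda(\theta)\ge\theta-\ln d$ and

$$-\gamma\ln d-(1-\gamma)I(y)=\Lambda(\theta)-\theta x.$$

The right-hand side is the logarithm of the value at $\theta$ of the function whose infimum is $\alpha_d(P,A,x)$. $\Box$

For the two theorems below, fix $\gamma'$ slightly larger than $\gamma$. Put $j=\lceil\gamma'l\rceil$ and $y'=(x-\gamma')/(1-\gamma')$, so that $0<y'<y$. If the first $j$ steps are in $A$, and at least a fraction $y'$ of the other $l-j$ steps are in $A$, then $S_l\ge xl$.

Let $H$ be a set whose size is the least power of two that is at least $(l+1)^2$. Define a chain on $V\times H$ by

$$\tilde P\big((u,i),(v,i')\big)=P(u,v)/|H|,$$

and let $\tilde A=A\times H$. This chain is irreducible and reversible, and it has the same nonzero eigenvalues as $P$. The set $\tilde A$ has stationary probability $\pi(A)$, and $\alpha_d(\tilde P,\tilde A,x)=\alpha_d(P,A,x)$.

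**Theorem 5.2** *Let $P$, $A$ and $x$ be as above, and suppose that the entries of $P$ are dyadic rationals. There is a constant $m_0=m_0(P)$ such that the following holds for $m\ge m_0+2\log l$. The stationary probabilities of $\tilde P$ are at least $2^{-m}$. For every generator of degree $d$ with $m$-bit outputs, there are an $m$-bit implementation of $\tilde P$ and an initial state for which the number $S_l$ of visits to $\tilde A$ satisfies*

$$\Pr[S_l\ge xl]\ge2^{-o(l)}\,\alpha_d(P,A,x)^l.$$

*The term $o(l)$ depends neither on $m$ nor on the generator.*

**Proof** We have $|H|\le8l^2$. So, for large $m_0$, the first assertion holds and $\tilde P$ has an $m$-bit implementation $F_0$. Assign a mask $\zeta_z\in\Omega$ to each state $z$, and put

$$F(z,\omega)=F_0(z,\omega\oplus\zeta_z).$$

Every choice of masks gives an implementation of $\tilde P$.

Let $\mathcal E$ be the event that the first $\lfloor j\log d\rfloor$ input bits are zero. Its probability is at least $d^{-j}$, and on $\mathcal E$ the strings $\omega_1,\ldots,\omega_j$ are fixed. Choose distinct states $z_0,\ldots,z_j$ in $\{v_0\}\times H$. Since $P(v_0,v_0)>0$, we can choose the masks of $z_0,\ldots,z_{j-1}$ so that, on $\mathcal E$, the trajectory from $z_0$ visits $z_1,\ldots,z_j$ in order. Choose all the other masks independently and uniformly.

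Fix an input in $\mathcal E$. Consider a continuation $z_{j+1},\ldots,z_l$ such that the $H$-coordinates of $z_0,\ldots,z_l$ are all distinct. The states $z_j,\ldots,z_{l-1}$ are distinct, and their masks are random. So the trajectory follows this continuation with probability exactly

$$\prod_{i=j}^{l-1}\tilde P(z_i,z_{i+1}).$$

Under $\tilde P$, the new $H$-coordinates are independent, uniform, and independent of the $V$-coordinates. They satisfy the distinctness condition with probability at least $1-\binom{l+1}2/|H|\ge1/2$.

We sum over continuations and apply Eq. 9. This shows that the average of $\Pr[S_l\ge xl]$ over the masks is at least

$$\tfrac12\,d^{-j}\,e^{-(l-j)I(y)-o(l)}.$$

Some choice of masks attains the average. The theorem follows from Lemma 5.1 by letting $\gamma'$ decrease to $\gamma$. $\Box$

Taking $P=Q_{a,b}$ and $A=\{1\}$ shows that the constant $\alpha_d$ in Eq. 2 is optimal whenever $a$ and $b$ are dyadic. Indeed, we may take $m=O(\log l)$, and then no bound of the form $2^{\mathrm{poly}(m)}(\alpha')^l$ with $\alpha'<\alpha_d$ can hold for all $m$ and $l$. An additional initial seed of $n_0$ bits changes the lower bound by a factor of at most $2^{n_0}$, so a seed of $o(l)$ bits does not help.

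In Theorem 5.2 the masks depend on the current state, even when $\lambda_1=0$. The samplers of Section 4.1 therefore need a separate argument, in which only the set is chosen.

**Theorem 5.3** *Fix $d>1$, $0<p<1$ and $1<\beta<1/p$, and let $\alpha_d$ be given by Eq. 2 with $\lambda_1=0$. If $2^r\ge l^2$, then for every sampler of degree $d$ there is a set $A\subseteq\{0,1\}^r$ of density at most $p$ that contains at least $\beta pl$ of the samples with probability at least $2^{-o(l)}\alpha_d^{\,l}$.*

**Proof** Take $\gamma$, $y$, $\gamma'$, $y'$ and $j$ as above, for the chain $Q_{p,1-p}$ and $x=\beta p$. Here $p\le y<1$, and $I(y)$ is the relative entropy $\mathrm{KL}(y\|p)$ between two Bernoulli distributions. Fix a small $\delta>0$, put $p'=p-2\delta$, and let $l$ be large.

Choose $\lfloor\delta2^r/l\rfloor$ values for the first $r$ input bits. Let $\mathcal E$ be the event that one of these values occurs and that the next $\lfloor j\log d\rfloor$ bits are zero. Then $\Pr[\mathcal E]\ge d^{-j}\delta/(2l)$. Let $A_0$ be the set of all values that $Y_1,\ldots,Y_j$ take on $\mathcal E$. Its density is at most $\delta$. Let $A_1$ contain each point independently with probability $p'$, and put $A=A_0\cup A_1$.

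Fix an input in $\mathcal E$. Let $U$ be the set of distinct points among $Y_{j+1},\ldots,Y_l$. Let $\xi$ be the fraction of these $l-j$ samples that lie in $A_1$, counted with multiplicity.

Suppose for a moment that the points of $U$ are included with probability $y$ instead of $p'$. Then $\xi\in[0,1]$ has mean $y$, so $\xi\ge y'$ with probability at least $y-y'$. The logarithm of the likelihood ratio between the two laws is a sum of $|U|\le l-j$ independent bounded terms, each of mean $\mathrm{KL}(y\|p')$. By Chebyshev's inequality, it is at most $(l-j)\mathrm{KL}(y\|p')+l^{2/3}$ with probability $1-o(1)$. Hence, under the original law,

$$\Pr[\xi\ge y']\ge e^{-(l-j)\mathrm{KL}(y\|p')-o(l)}.$$

Independently of this event, $|A_1\setminus U|\le(p'+\delta/2)2^r$ with probability at least $1/2$. In that case $\mathrm{dens}(A)\le p$, because $|U|\le l\le\delta2^r/2$.

Averaging over the inputs, we find a fixed set $A$ of density at most $p$ that contains at least $\beta pl$ samples with probability at least

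$$d^{-j}\,e^{-(l-j)\mathrm{KL}(y\|p')-o(l)}.$$

Now let $\delta\to0$ and $\gamma'\to\gamma$, and apply Lemma 5.1. $\Box$

## 6 Conclusion

For generators that are independent of the chain, a limit of $\log d$ random bits per step has exactly one effect on the worst-case large deviation exponent: $\mu(\theta)$ is replaced by $\max(\mu(\theta),e^\theta/d)$.

Our generator saves random bits but not time, and the constant $C$ in Theorem 3.1 is large. It would be useful to have a construction whose memory is close to $m$ bits, as for a walk on an expander. A second question concerns samplers that read all their bits in advance. Theorem 5.3 does not apply to them, and we do not know how few bits an explicit sampler of that kind needs in order to match the Chernoff exponent for majority vote.
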